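# How Many Landmarks Does a Trajectory Distance Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Phillips and Tang compare trajectories through a set of landmarks, using either the distances from the landmarks to the trajectories ($\mathtt d_Q$) or the closest points themselves ($\mathtt d_Q^\pi$). We ask how few landmarks can replace an arbitrary landmark set, and whether the answer is the same for the two distances. Suppose every distance of at least $\rho$ between $k$-segment trajectories in the unit square must be preserved within a factor $1\pm\varepsilon$. Up to logarithmic factors, the number of landmarks that is sufficient, and in the worst case necessary, is
$$\min\Big\{\frac1{\rho^2\varepsilon^2},\ \frac{\sqrt k}{\rho\varepsilon},\ \frac{k^{4/5}}{\rho^{16/15}\varepsilon^{4/5}}\Big\}\ \text{ for }\mathtt d_Q,\qquad \min\Big\{\frac k{\rho\varepsilon^2},\ \frac k{(\rho\varepsilon)^{4/3}}\Big\}\ \text{ for }\mathtt d_Q^\pi .$$
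The best earlier bound for $\mathtt d_Q$ was $\tilde O(k^3/(\rho\varepsilon^2))$, and we know of none for $\mathtt d_Q^\pi$. The lower bounds allow weighted landmarks placed anywhere in the square.

## 1 Introduction

The cost of a landmark distance is set by its landmarks. Their number determines the length of every stored vector and the time of every comparison. Phillips and Tang [12] use a dense grid to prove that their two distances are metrics, and about twenty landmarks in most of their experiments, where the two distances perform much alike.

In this paper we ask for the smallest landmark set that defines essentially the same distance as a given one. The landmarks may be chosen jointly and placed anywhere in the domain. We find that joint choices are polynomially better than independent ones, and that the two distances have different costs.

**Approximating a landmark set.** Let $\Omega=[0,1]^2$, and let $\Gamma_k$ be the set of piecewise-linear curves with critical points $c_0,\dots,c_k\in\Omega$. A curve may cross or retrace itself, and critical points may repeat. Let $v_x(\gamma)$ be the distance from $x$ to $\gamma$. Let $p_x(\gamma)$ be the closest point of $\gamma$ to $x$, taking the lexicographically smallest in case of a tie.

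We treat a weighted landmark set as a finitely supported probability measure $\mu$ on $\Omega$. The distances of [12] are then
$$\mathtt d_\mu(\gamma,\gamma')=\Big(\int (v_x(\gamma)-v_x(\gamma'))^2\,d\mu(x)\Big)^{1/2},\qquad \mathtt d^\pi_\mu(\gamma,\gamma')=\int\|p_x(\gamma)-p_x(\gamma')\|\,d\mu(x).$$
Following [13], a landmark set $\nu$ is a *$(\rho,\varepsilon)$-approximation* of $\mu$ if $|\mathtt d_\nu-\mathtt d_\mu|\le\varepsilon\,\mathtt d_\mu$ for every pair in $\Gamma_k$ with $\mathtt d_\mu\ge\rho$. Let $N(k,\rho,\varepsilon)$ be the least $n$ such that every $\mu$ has a $(\rho,\varepsilon)$-approximation with at most $n$ landmarks. Define $N^\pi$ in the same way from $\mathtt d^\pi$.

The closest earlier work is [13], which proves $N=\tilde O(k^3/(\rho\varepsilon^2))$ by sensitivity sampling. It also shows that the total sensitivity can be $\Omega(1/\rho)$. It does not treat $\mathtt d^\pi$.

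**Main results.** We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants. There are absolute constants $k_0$ and $c_0>0$ such that the following hold for all $k\ge k_0$ and $0<\rho,\varepsilon\le c_0$.

**Theorem 1.1.** *Let $M=\min\{(\rho\varepsilon)^{-2},\ \sqrt k/(\rho\varepsilon),\ (k/\varepsilon)^{4/5}\rho^{-16/15}\}$. Then*
$$M/\log M\ \lesssim\ N(k,\rho,\varepsilon)\ \lesssim\ M\sqrt{\log M}.$$

**Theorem 1.2.** *Let $M^\pi=k\min\{\rho^{-1}\varepsilon^{-2},\ (\rho\varepsilon)^{-4/3}\}$. Then*
$$M^\pi/\log M^\pi\ \lesssim\ N^\pi(k,\rho,\varepsilon)\ \lesssim\ M^\pi\log^2M^\pi .$$

In particular, $M^\pi/M\ge\sqrt k\,\varepsilon^{-1/3}$. For fixed $\rho$ and $\varepsilon$, a bounded number of landmarks serves $\mathtt d_Q$ on trajectories of every complexity, while $\mathtt d_Q^\pi$ needs a number nearly linear in $k$.

Section 2 proves the upper bounds for $\mathtt d_Q$ by sampling in nested grids. This does not work for $\mathtt d_Q^\pi$, because closest points jump across Voronoi edges. Section 3 shows instead that any $n$ points can be paired so that the squared distances between their projections sum to $\tilde O(\sqrt{kn})$, for all $k$-segment curves at once. Section 4 derives both lower bounds from one counting lemma. Section 5 discusses related techniques and the usual choices of landmarks.

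## 2 Landmarks for the Standard Distance

For a pair $\gamma,\gamma'$, write $f(x)=v_x(\gamma)-v_x(\gamma')$, $D=\mathtt d_\mu(\gamma,\gamma')$ and $\hat D=\mathtt d_\nu(\gamma,\gamma')$. When we cut a square into smaller ones, we assign each boundary point to one of them and ignore those of mass zero. Let $f_S$ be the root mean square of $f$ under $\mu$ conditioned on a square $S$. Since $f$ is $2$-Lipschitz,
$$\big||f(x)|-f_S\big|\le2\operatorname{diam}S\qquad(x\in S).\tag{1}$$

Rounding all critical points to multiples of $n^{-2}$ changes $D$ and $\hat D$ by at most $2n^{-2}$. So our union bounds need only cover $e^{O(k\log n)}$ *rounded pairs*.

### 2.1 Warm Up: Stratified Landmarks

**Theorem 2.1.** *For every $\mu$ and $n\ge2$ there is a set $\nu$ of at most $n$ landmarks such that, for all pairs in $\Gamma_k$,*
$$|\mathtt d_\nu-\mathtt d_\mu|\lesssim\min\{n^{-1/2},\ \sqrt{k\log n}/n\}.$$

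*Proof.* Cut $\Omega$ into $\lfloor\sqrt{n/2}\rfloor^2$ equal squares, of diameter $h\asymp n^{-1/2}$. From $\mu$ conditioned on each square $S$, draw $\lceil n\mu(S)/2\rceil$ independent points and divide the mass $\mu(S)$ equally among them. This gives at most $n$ landmarks $q_i$, with weights $w_i\le2/n$.

Put $f_i=f_S$ for $q_i\in S$. Then $\sum w_if_i^2=D^2$, so (1) and the triangle inequality give $|\hat D-D|\le2h$. This is the first bound.

For the second, write $\hat D^2-D^2=\sum Z_i$, where the $Z_i=w_i(f(q_i)^2-f_i^2)$ are independent with mean zero. By (1),
$$|Z_i|\le4hw_i(f_i+h),\qquad \mathbb E Z_i^2\le16h^2w_i^2f_i^2 .$$
Also $\sum w_i^2f_i^2\le2D^2/n$. Let $t>0$ and $\delta=h\sqrt{t/n}$.

- The terms with $f_i\ge h$ satisfy $|Z_i|\le8hw_if_i$. By Hoeffding's inequality their sum has absolute value at most $16\delta D$, except with probability $2e^{-t}$.
- The other terms satisfy $|Z_i|\le16h^2/n$ and have total variance at most $32h^2D^2/n$. By Bernstein's inequality their sum has absolute value at most $8\delta D+11\delta^2$, except with probability $2e^{-t}$.

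Outside these events, $|\hat D^2-D^2|\le24\delta D+11\delta^2$. If $D\ge\delta$, dividing by $D$ gives $|\hat D-D|\le35\delta$. If $D<\delta$, then $\hat D\le6\delta$ and the same bound holds. Take $t=Ck\log n$ with $C$ large, and apply a union bound over the rounded pairs. ∎

### 2.2 Using the Convexity of Distance Functions

On most small squares $f$ is nearly affine, and this helps when $\varepsilon$ is small. Let $3S$ be the square concentric with $S$ that has three times its side. For a convex function $\phi$ on $\mathbb R^2$, let $\omega_\phi(S)$ be the least Lipschitz constant of $\phi-\ell$ on $3S$, over all linear functions $\ell$. The next lemma is a discrete form of the standard fact that $\nabla\phi$ has bounded variation.

**Lemma 2.2.** *If $S$ is cut into $m^2$ equal squares $T$, then $\sum_T\omega_\phi(T)\le91\,m\,\omega_\phi(S)$.*

*Proof.* For $m<4$, use $3T\subset3S$. Now let $m\ge4$. After subtracting a linear function, $\phi$ is $\omega_\phi(S)$-Lipschitz on $3S$. For $T$ with side $h$ and center $x$, put
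$$\Delta_j(x)=\phi(x+4he_j)+\phi(x-4he_j)-2\phi(x),\qquad j=1,2.$$
Subtract from $\phi$ a supporting affine function at $x$. The result lies between $0$ and $\Delta_1+\Delta_2$ on $\{y:\|y-x\|_1\le4h\}$. This set contains the $h/\sqrt2$-neighborhood of $3T$, so convexity gives $\omega_\phi(T)\le\sqrt2(\Delta_1+\Delta_2)/h$.

Along a row, the sum of $\Delta_1$ telescopes to eight first differences, each at most $4h\,\omega_\phi(S)$ in absolute value. The same holds for $\Delta_2$ along a column. Sum over the $2m$ rows and columns. ∎

The distance $\psi_j$ to the $j$th segment of $\gamma$ is convex and $1$-Lipschitz, and
$$\min_j\psi_j=\sum_j\psi_j-\max_j\sum_{i\ne j}\psi_i .$$
So $f$ is a signed sum of four convex $k$-Lipschitz functions. Let $\omega(S)\le4k$ be the sum of their four values $\omega_\phi(S)$. Then Lemma 2.2 holds for $\omega$. On any square $T$, the function $f$ differs from a linear one by a function with Lipschitz constant $\lambda_T=\min\{2,\omega(T)\}$.

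**Theorem 2.3.** *Let $\rho\le1$ and $n\ge4\rho^{-4/3}$. For every $\mu$ there is a set $\nu$ of at most $96n$ landmarks such that, for all pairs in $\Gamma_k$ with $\mathtt d_\mu\ge\rho$,*
$$|\mathtt d_\nu-\mathtt d_\mu|\lesssim k\rho^{-1/3}n^{-5/4}\sqrt{\log n}.$$

*Proof.* We divide $\mu$ into small parts, replace each part by six random points, and bound the resulting error.

*Step 1: Parts.* To *split* a square $R$ that has a budget $b_R\ge m^2$, cut it into $m^2$ equal squares $R'$ and set
$$b_{R'}=b_R\big(\mu(R')/\mu(R)+m^{-2}\big).$$
Then $b_{R'}\ge1$, the new budgets sum to at most $2b_R$, and $\mu(R')/b_{R'}\le\mu(R)/b_R$.

Let $A=1/\lceil\rho^{-2/3}\rceil$ and give $\Omega$ the budget $n$. Split it with $m=1/A$ into squares $S$, so that $b_S=n(\mu(S)+A^2)$. Split each $S$ with $m=\lfloor\sqrt{b_S}\rfloor$ into squares $T$. Split each $T$ with $m=\lfloor\sqrt{b_T}\rfloor$ into squares $U$. Finally, write $\mu|_U$ as a sum of $\lceil b_U\rceil$ identical measures, called *parts*.

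There are at most $16n$ parts. A square $T\subset S$ contains at most $4b_T$ of them. Each of these has mass at most $\mu(S)/b_S$ and lies in a square of diameter $\eta_T\lesssim A/\sqrt{b_Sb_T}$.

*Step 2: Landmarks.* Fix a part. Consider the nonnegative measures on its support that agree with it on all polynomials of degree at most $2$. They form a polytope defined by six equations, so each vertex has at most six atoms. Write the part as a convex combination of vertices, and choose one vertex with the corresponding probability. Do this independently for all parts, and let $\nu$ be the sum.

*Step 3: Error.* On $U\subset T\subset S$ there is an affine $\ell$ with $|f-\ell|\le\lambda_T\eta_T$. By (1), $|f^2-\ell^2|\lesssim\lambda_T\eta_T(f_S+A)$ there. Step 2 preserves the integral of $\ell^2$. So each part contributes to $\hat D^2-D^2$ an independent mean-zero term of absolute value
$$\lesssim\lambda_T\eta_T(f_S+A)\,\mu(S)/b_S .$$
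Let $V$ be the sum of the squares of these bounds. Using $\lambda_T^2\le2\omega(T)$ and then Lemma 2.2,
$$V\lesssim\sum_S\frac{(f_S^2+A^2)A^2\mu(S)^2}{b_S^{3}}\sum_{T\subset S}\omega(T)\lesssim\sum_S\frac{(f_S^2+A^2)A^2\mu(S)^2}{b_S^{5/2}}\,\omega(S).$$
For the terms with $f_S^2$, use $\mu(S)b_S^{-5/2}\le n^{-5/2}A^{-3}$ and $\omega(S)\le4k$. For the others, use $\mu(S)^2b_S^{-5/2}\le n^{-5/2}A^{-1}$ and $\sum_S\omega(S)\lesssim k/A$, which is Lemma 2.2 again. This gives
$$V\lesssim kn^{-5/2}(D^2/A+A^2).$$
A pair at distance at least $\rho$ rounds to one with $D\ge\rho/2$, and then $V\lesssim kn^{-5/2}\rho^{-2/3}D^2$. By Hoeffding's inequality and a union bound, with positive probability $|\hat D^2-D^2|\lesssim\sqrt{Vk\log n}$ for all such rounded pairs. Divide by $D$. ∎

*Proof of the upper bound in Theorem 1.1.* An additive error of $\varepsilon\rho$ suffices. Take $n=\lceil CM\sqrt{\log M}\rceil$ with $C$ large. If $M$ equals its first or second term, use Theorem 2.1. Otherwise $\varepsilon\le\rho^{1/3}k^{-3/2}$, so $M\ge\rho^{-4/3}$ and Theorem 2.3 applies. ∎

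## 3 Landmarks for the Projected Distance

We first show that there are few essentially different projections.

**Lemma 3.1.** *Let $n\ge2$.*

*(a) For a multiset $X\subset\Omega$ of $n\ge k$ points there is a family $\mathcal F\subset\Gamma_k$, with $\log|\mathcal F|\lesssim k\log n$, such that every $\gamma\in\Gamma_k$ has some $\bar\gamma\in\mathcal F$ with $\|p_x(\gamma)-p_x(\bar\gamma)\|\le1/n$ for all $x\in X$.*

*(b) Given a list of $s$ segments, $\Omega$ can be divided into $(sn)^{O(1)}$ classes such that $\|p_x(\gamma)-p_y(\gamma)\|\le1/n$ whenever $x,y$ share a class and $\gamma$ consists of listed segments.*

*Proof.* The candidates for $p_x(\gamma)$ are the endpoints of the segments and the feet of the perpendiculars from $x$. Test whether each foot is defined and lies on its segment. Compare the candidates by squared distance to $x$ and by coordinates, and compare their coordinates with the multiples of $1/(2n)$ in $[0,1]$. The outcomes determine $p_x(\gamma)$ to within $1/n$. Each outcome is the sign of a polynomial of bounded degree in $x$ and the endpoints.

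Any $t\ge d$ polynomials of bounded degree in $d$ variables have $(O(t/d))^d$ sign patterns [14]. Apply this with the $2k+2$ coordinates of the critical points as variables for (a), and with the two coordinates of $x$ for (b). ∎

### 3.1 Walls

A *wall of complexity $m$* is a curve that consists of $m$ arcs of lines or parabolas and is, in some orthonormal frame, the graph of a $\frac12$-Lipschitz function $\mathbb R\to\mathbb R$. It *separates* two points if they lie strictly on opposite sides of it. For a finite family of walls $W$ with weights $w(W)$ and complexities $m(W)$, put
$$w_0=\sum_W w(W),\qquad w_1=\sum_Ww(W)m(W).$$

**Lemma 3.2.** *For $\gamma\in\Gamma_k$ and finite $X\subset\Omega$ there is a weighted family of walls with $w_0\lesssim\log2k$ and $w_1\lesssim k\log2k$ such that any $x,y\in X$ are separated by total weight at least $\|p_x(\gamma)-p_y(\gamma)\|^2/576$.*

*Proof.* *Step 1: The walls.* Let $x,y\in X$ have distinct projections $p,p'$. Choose $\delta=2^{-j}$ with $12\delta<\|p-p'\|\le24\delta$, and closed dyadic squares $S\ni p$ and $S'\ni p'$ of side $\delta$. Their centers are between $10\delta$ and $26\delta$ apart. For each pair of squares that arises, take the set of points equidistant from $E=\gamma\cap S$ and $E'=\gamma\cap S'$, and give it weight $\delta^2$.

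Use a frame whose vertical axis points from the center of $S$ to that of $S'$. For $a\in E$ and $a'\in E'$, the vector $a'-a$ is within angle $\arcsin(\sqrt2/10)$ of this axis. So the bisector of $a$ and $a'$ is the graph of an affine function $\phi_{aa'}$ with slope at most $\frac12$ in absolute value. The equidistant set is the graph of $\max_a\min_{a'}\phi_{aa'}$, which is $\frac12$-Lipschitz.

*Step 2: Complexity.* Let $k_S$ be the number of segments of $\gamma$ meeting $S$, and let $s=k_S+k_{S'}$. The equidistant set misses $S\cup S'$. It therefore lies in the unbounded face of the arrangement of the $s$ segments that form $E\cup E'$, and its closest points lie on the boundary of that face.

A single face of such an arrangement has $O(s\alpha(s))$ vertices and edges, where $\alpha$ is the inverse Ackermann function [15]. The Voronoi diagram of $t$ non-crossing segments and points has $O(t)$ edges, each straight or parabolic [19]. The equidistant set is a union of edges of the Voronoi diagram of this face boundary. So it is a wall of complexity $\lesssim s\log2k$.

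*Step 3: Weights.* Each square is in $O(1)$ pairs, and $\sum_Sk_S\lesssim k/\delta$ over the squares of side $\delta$. Thus scale $\delta$ contributes $\lesssim\min\{1,k\delta\}$ to $w_0$ and $\lesssim k\delta\log2k$ to $w_1$. Summing over $\delta$ gives the stated bounds.

*Step 4: Separation.* The point $x$ is at least as close to $E$ as to $E'$, and the reverse holds for $y$. To remove ties, choose $e=-(1,\xi)$ with $\xi>0$ small. Then, for every $z\in X$, the point $p_z(\gamma)$ is the unique maximizer of $\langle\cdot,e\rangle$ among the closest points of $\gamma$ to $z$.

If $q$ is the closest point of a segment to $z$, the squared distance from $z+te$ to that segment is $\|z-q\|^2+2t\langle z-q,e\rangle+O(t^2)$. So for small $t>0$, the point $x+te$ is strictly closer to $E$, and $y+te$ is strictly closer to $E'$. Translate all walls by $-te$. Now $x$ and $y$ are separated by a wall of weight $\delta^2\ge\|p-p'\|^2/576$. ∎

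Two general curves with $m$ arcs each can cross about $m^2$ times, but two walls cross only $O(m)$ times. This is what gives the right dependence on $k$.

**Lemma 3.3.** *For any weighted family of walls and any $n\ge2$ points, some two of the points are separated by total weight $\lesssim\sqrt{w_0w_1/n}\,\log n$.*

*Proof.* Translate each wall by a small generic vector. This preserves all separations. It also ensures that no wall contains one of the points, and that no arcs of different walls lie on a common line or parabola.

Consider two walls, of complexities $m$ and $m'$. All chords of a wall are within $27^\circ$ of one direction, so some direction is parallel to no chord of either wall. Projection along that direction is injective on each wall. The projected endpoints of the arcs cut the line into fewer than $m+m'$ open intervals. The walls meet at most four times over each interval and at most once over each endpoint. So they meet at most $5(m+m')$ times.

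Let $r=\frac1{10}\sqrt{n/(w_0w_1)}$, and keep each wall independently with probability $\min\{1,rw(W)\}$. Inserting a wall that meets the earlier ones in $t$ points adds at most $t+1$ faces. Since $w_0\le w_1$, the expected number of added faces is at most
$$rw_0+5r^2w_0w_1\le\sqrt n/10+n/20\le0.3(n-1).$$
So with probability at least $0.7$ there are fewer than $n$ faces, and two of the points share a face.

A pair separated by weight more than $2\ln n/r$ shares a face with probability at most $n^{-2}$. With probability at least $1/2$, no such pair does. Some outcome has both properties, which proves the lemma. ∎

### 3.2 A Matching for All Trajectories

**Theorem 3.4.** *Every multiset $X\subset\Omega$ of even size $n\ge k$ has a perfect matching $\{x_i,y_i\}$ such that, for all $\gamma\in\Gamma_k$,*
$$\sum_i\|p_{x_i}(\gamma)-p_{y_i}(\gamma)\|^2\lesssim\sqrt{kn}\,\log^2n .$$

*Proof.* It suffices to treat the family $\mathcal F$ of Lemma 3.1(a). A pair $x,y$ has *cost* $\frac12\|p_x(\gamma)-p_y(\gamma)\|^2\in[0,1]$ for $\gamma$. We choose pairs one at a time. Let $C(\gamma)$ be the total cost so far, and let $\Psi=\sum_{\gamma\in\mathcal F}2^{C(\gamma)}$.

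Suppose $j$ points remain. Take the walls of Lemma 3.2 for all $\gamma\in\mathcal F$, multiplying the weights for $\gamma$ by the probability $2^{C(\gamma)}/\Psi$. The combined family obeys the same bounds on $w_0$ and $w_1$. By Lemma 3.3, some remaining pair has expected cost $\theta_j\lesssim\sqrt{k/j}\,\log^2n$. Match this pair.

Since $2^c\le1+c$ on $[0,1]$, this step multiplies $\Psi$ by at most $1+\theta_j$. At the end, every $\gamma\in\mathcal F$ has
$$C(\gamma)\le\log_2\Psi\lesssim\log|\mathcal F|+\sum_j\theta_j\lesssim\sqrt{kn}\,\log^2n.\qquad∎$$

**Theorem 3.5.** *For every $\mu$ and $n\ge\max\{k,2\}$ there is a multiset $\nu$ of $n$ equally weighted landmarks such that, for all pairs in $\Gamma_k$,*
$$|\mathtt d^\pi_\nu-\mathtt d^\pi_\mu|\lesssim(k/n)^{3/4}\log^{3/2}n .$$

*Proof.* Up to total variation $1/n$, the measure $\mu$ is uniform on a multiset of size $2^jn$ for some $j$. We halve this multiset repeatedly. At size $s$, take the matching of Theorem 3.4 and keep one point of each pair, independently and uniformly at random.

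Let $g(x)=\|p_x(\gamma)-p_x(\gamma')\|$. Its average changes by $\frac1s\sum_i\pm(g(x_i)-g(y_i))$. By the triangle inequality, $\sum_i(g(x_i)-g(y_i))^2\lesssim\sqrt{ks}\log^2s$. Apply Hoeffding's inequality and a union bound over the pairs from Lemma 3.1(a). Some choice then changes every distance by $\lesssim(k/s)^{3/4}\log^{3/2}s$. Sum over $s=2n,4n,\dots$ ∎

*Proof of the upper bound in Theorem 1.2.* Let $L=\log(k/(\rho\varepsilon))\asymp\log M^\pi$. Theorem 3.5 gives a multiset $X$ of size $\lceil Ck(\rho\varepsilon)^{-4/3}L^2\rceil$ with error at most $\varepsilon\rho/10$. This proves one of the two bounds.

For the other, draw $n'$ independent points from $X$. By Bernstein's inequality, a fixed distance $d$ changes by more than $\frac\varepsilon4\max\{\rho,d\}$ with probability at most $2e^{-cn'\rho\varepsilon^2}$. By Lemma 3.1(a), $n'\asymp kL/(\rho\varepsilon^2)$ suffices for all pairs. ∎

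## 4 Lower Bounds

We construct $2^P$ landmark sets, indexed by binary strings. If all had small approximations, many of those approximations would be nearly identical. We then find two strings with nearly identical approximations that some pair of trajectories tells apart.

### 4.1 A Counting Lemma

Let $G$ be the $m\times m$ grid of unit spacing centered at the origin, and let $\Lambda(s)=\max\{0,1-|s|\}$. For $\chi:G\to\mathbb R$, a unit vector $u$ and $t\in\mathbb R$, define
$$F_\chi(u,t)=\sum_{x\in G}\chi(x)\Lambda(\langle x,u\rangle-t),\qquad Y(\chi)=\mathbb E_u\int|F_\chi(u,t)|\,dt,$$
where $u$ is uniform. Note that $F_\chi(u,t)=0$ for $|t|\ge2m$. Take $B$ copies of $G$, called *blocks*, with $P=Bm^2$ points in total.

**Lemma 4.1.** *There is an absolute $c>0$ such that the following holds for $P\ge1/c$. In any coloring of $\{0,1\}^P$ with at most $e^{cP}$ colors, there are strings $\sigma,\sigma'$ of the same color whose difference $(\chi_1,\dots,\chi_B)$ satisfies $\sum_bY(\chi_b)\gtrsim Bm^{3/2}$.*

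*Proof.* Let $\psi(s)=\Lambda(s)-\Lambda(s-1)$, and define $Z_\chi$ like $F_\chi$ with $\psi$ in place of $\Lambda$. Consider the seminorm
$$\Phi(\chi)=\sum_b\mathbb E_u\int|Z_{\chi_b}(u,t)|\,dt\ \le\ 2\sum_bY(\chi_b).$$
Let $\chi=\sigma-\sigma'$ for independent uniform strings $\sigma,\sigma'$.

*Step 1: The mean.* Put $H(u,t)=\sum_{x\in G}\psi(\langle x,u\rangle-t)^2$. Then $\int H\,dt\asymp m^2$. Also $H\lesssim m$, since a strip of width $3$ contains $O(m)$ points of $G$. By Khintchine's inequality, $\mathbb E_\chi|Z_{\chi_b}|\gtrsim\sqrt H\gtrsim H/\sqrt m$. Hence $\mathbb E\Phi\gtrsim Bm^{3/2}$.

*Step 2: The Lipschitz constant.* The function $a(s)=\int\psi(t)\psi(t+s)\,dt$ is bounded, is supported in $[-3,3]$, and has integral zero. For any real $\chi_b$,
$$\mathbb E_u\int Z_{\chi_b}^2\,dt=\sum_{x,y}\chi_b(x)\chi_b(y)\,\kappa(\|x-y\|),\qquad\kappa(r)=\mathbb E_\theta\,a(r\cos\theta).$$
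For $r\ge6$,
$$\kappa(r)=\frac1{\pi r}\int a(s)\Big(\big(1-s^2/r^2\big)^{-1/2}-1\Big)ds=O(r^{-3}).$$
So $|\kappa|$ is summable over $\mathbb Z^2$, and the quadratic form is $\lesssim\|\chi_b\|_2^2$. Since $Z_{\chi_b}$ vanishes for $|t|\ge3m$, Cauchy–Schwarz gives $\Phi(\chi)\lesssim\sqrt{Bm}\,\|\chi\|_2$.

*Step 3: Concentration.* Talagrand's inequality [17] says that a convex $L$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by $t$ or more with probability at most $Ce^{-c't^2/L^2}$. Therefore $\Phi\le\frac12\mathbb E\Phi$ has probability at most $Ce^{-c''P}$. The two strings have the same color with probability at least $e^{-cP}$. This is the larger probability when $c$ is small and $P\ge1/c$. ∎

### 4.2 The Standard Distance

As in [13], we confine the difference between two curves by enclosing it in a boundary that belongs to both.

*Proof of the lower bound in Theorem 1.1.*

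*Step 1: Parameters.* Let $\bar\varepsilon=C_1\varepsilon$ and $K=\min\{c_1k,(\rho\bar\varepsilon)^{-2}\}$, where $C_1$ is a large constant and $c_1$ a small one. By the choice of $k_0$ and $c_0$, we may assume $K\ge1$, $\bar\varepsilon\le1$ and $\rho\le1/16$. Let $\bar M\asymp M$ be the value of $M$ at $(K,\rho,\bar\varepsilon)$. It is $(K/\bar\varepsilon)^{4/5}\rho^{-16/15}$ in the first row below and $\sqrt K/(\rho\bar\varepsilon)$ in the others.

| range of $\bar\varepsilon$ | $r$ | $s$ | $m$ | $J$ | $a$ |
|---|---|---|---|---|---|
| $(0,\ \rho^{1/3}K^{-3/2}]$ | $1$ | $1$ | $\bar M^{1/2}$ | $K$ | $\rho^{2/3}\bar M^{1/2}$ |
| $[\rho^{1/3}K^{-3/2},\ K^{-3/2}]$ | $1$ | $1$ | $(K\bar\varepsilon)^{-2}$ | $K$ | $K$ |
| $[K^{-3/2},\ K^{-1/2}]$ | $1$ | $\bar\varepsilon^{1/2}K^{3/4}$ | $(\bar\varepsilon\sqrt K)^{-1}$ | $m$ | $sm$ |
| $[K^{-1/2},\ 1]$ | $K\bar\varepsilon^2$ | $1/\bar\varepsilon$ | $1$ | $m$ | $sm$ |

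All entries are at least $1$. Round them down to integers, keeping $J=m$ and $a=sm$ in the last two rows. Substitution shows that $J\le a\le m$ in the first two rows, and that in all rows
$$rs^2J\le K,\qquad rs^2m^2\le\bar M,\qquad rsma^3\le\rho^2\bar M^2,\qquad ars^2J\sqrt m\gtrsim\bar\varepsilon\rho^2\bar M^2.\tag{2}$$

*Step 2: Landmark sets.* Put each block at the center of a square of side $16m$. A *tile* is a square of side $20sm$ with an $s\times s$ array of these squares at its center. Take $T=\lfloor\bar M/(sm)^2\rfloor\ge r$ tiles, so that $P=Ts^2m^2\in[\bar M/2,\bar M]$. Arrange them in a square array and scale it by a factor $h\asymp P^{-1/2}$ into $[0,\frac12]^2$. We describe shapes inside the tiles in unscaled units.

For $\sigma\in\{0,1\}^P$, let $\mu_\sigma$ give mass $\sigma(x)/(2P)$ to each grid point $x$, and the remaining mass to $z=(\frac34,\frac34)$.

Suppose every $\mu_\sigma$ has a $(\rho,\varepsilon)$-approximation with at most $n$ landmarks. Let $\xi=\varepsilon\rho^2$. Color $\sigma$ by rounding the coordinates of these landmarks to multiples of $\xi$ and their weights to multiples of $\xi/n$. There are $(n/\xi)^{O(n)}$ colors, and $\log(1/\xi)\lesssim\log P$. So if $n\le c_2P/\log P$ for a small constant $c_2$, Lemma 4.1 supplies strings $\sigma,\sigma'$. We derive a contradiction from this.

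Every $f^2$ is bounded and $O(1)$-Lipschitz, so the two approximations give squared distances within $O(\xi)$ of each other. Consequently,
$$|\mathtt d^2_{\mu_\sigma}-\mathtt d^2_{\mu_{\sigma'}}|\lesssim\varepsilon\rho^2\quad\text{whenever both distances lie between $\rho$ and $O(\rho)$.}\tag{3}$$

*Step 3: Tubes.* Choose the $r$ tiles with the largest sums of $Y(\chi_b)$. Their total is $\gtrsim rs^2m^{3/2}$. In each of their blocks there are $u$ and $t_0$ with
$$\sum_{j=0}^{J-1}|F_{\chi_b}(u,t_0+5j)|\ge JY(\chi_b)/(9m).$$
Indeed, the left side is supported on an interval of length $9m$ in $t_0$, and its integral has mean $JY(\chi_b)$ over $u$.

Among all these terms, keep either the positive ones or the negative ones, whichever have the larger absolute sum. The kept triples $(b,u,t)$ satisfy
$$\Big|\sum F_{\chi_b}(u,t)\Big|\gtrsim rs^2J\sqrt m.\tag{4}$$
Each defines a *tube* $\{x:|\langle x,u\rangle-t|\le2,\ |\langle x,u^\perp\rangle|\le3m\}$ in the coordinates of its block. There are at most $K$ tubes. They are disjoint, and each lies within distance $5m$ of the center of its block.

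In each tile that contains a tube, define a rectangle $R^-$. For the first two rows of the table it is the convex hull of the tubes. For the last two it is the $s\times s$ array of squares. Let $R$ be $R^-$ with each side moved outward by $a$. In every case $R$ lies inside its tile, has shorter side $O(a)$, and contains $O(sma)$ grid points.

*Step 4: Four curves.* Let $R_z\subset\Omega$ be the square of side $4\rho$ centered at $z$. Define:

- $\beta_0$ consists of $\partial R_z$, all $\partial R$, and segments that join them without entering their interiors.
- $\beta_1$ adds to $\beta_0$ each $\partial R^-$, joined to $\partial R$ at a pair of corresponding corners.
- $\gamma_0$ adds to $\beta_0$ a segment from $z$ to $\partial R_z$, and the boundaries of the tubes. These are joined to $\partial R$ by segments in $R$ that do not enter the tubes.
- $\gamma_1$ adds to $\gamma_0$ the midline $\langle x,u\rangle=t$ of each tube.

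The joins can be made by repeatedly adding a shortest segment from the connected part to the rectangles not yet joined. Each of the four sets is then a connected union of $O(K)$ segments, and a depth-first walk traces it with $O(K)$ segments. So all four are in $\Gamma_k$ if $c_1$ is small.

For each pair $(\gamma_i,\beta_j)$ we have $|f(z)|=2\rho$. Also $|f|\lesssim ah$ in the rectangles $R$, and $f=0$ at all other grid points. By (2), under either measure,
$$2\rho^2\le\mathtt d^2(\gamma_i,\beta_j)\le4\rho^2+O(a^2h^2\cdot rsma/P)\lesssim\rho^2.$$
So (3) applies to all four pairs. Now use the identity
$$\sum_{i,j}(-1)^{i+j}\big(v_x(\gamma_i)-v_x(\beta_j)\big)^2=-2\big(v_x(\gamma_0)-v_x(\gamma_1)\big)\big(v_x(\beta_0)-v_x(\beta_1)\big).$$
The first difference on the right vanishes outside the tubes. At a grid point in a tube it equals $2h\Lambda(\langle x,u\rangle-t)$, and the second difference equals $ah$. Integrating against $\mu_\sigma-\mu_{\sigma'}$, and using (4) and (2), gives
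$$\Big|\sum_{i,j}(-1)^{i+j}\big(\mathtt d^2_{\mu_\sigma}-\mathtt d^2_{\mu_{\sigma'}}\big)(\gamma_i,\beta_j)\Big|=\frac{2ah^2}{P}\Big|\sum F_{\chi_b}(u,t)\Big|\gtrsim C_1\varepsilon\rho^2 .$$
The implied constants here and in (3) do not depend on $C_1$. For large $C_1$ this contradicts (3). Hence $n\gtrsim P/\log P\asymp M/\log M$. ∎

### 4.3 The Projected Distance

*Proof of the lower bound in Theorem 1.2.* We work in $[-2,2]^2$, which changes only constants.

*Step 1: Parameters.* Let $\bar\varepsilon=C_1\varepsilon\le1$ with $C_1$ large, and let $K=\lfloor(k-4)/2\rfloor$. If $\bar\varepsilon^2\le\rho$, take $m=\lfloor(\rho\bar\varepsilon)^{-2/3}\rfloor$ and $B=K$. Otherwise take $m=\lfloor\bar\varepsilon^{-2}\rfloor$ and $B=\lfloor K\bar\varepsilon^2/\rho\rfloor$. In both cases $B\ge K$, $P=Bm^2\asymp M^\pi$, and
$$Km/P\lesssim\rho,\qquad K\sqrt m/P\ge\bar\varepsilon\rho.\tag{5}$$

*Step 2: Landmark sets.* Let $o=(0,0)$, $y=(0,2)$ and $z=(2,2)$. Choose distinct unit vectors $e_1,\dots,e_B$ within $30^\circ$ of $(0,1)$. For a small $\eta>0$, place block $b$ by the map
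$$(s,t)\mapsto e_b/2+\eta s\,e_b^\perp+\eta^2t\,e_b .$$
Let $\mu_\sigma$ give mass $\sigma(x)/(2P)$ to each grid point, mass $\frac12$ to $z$, and the rest to $o$.

*Step 3: Test curves.* For each subset of $G$ that consists of the points above some non-vertical line avoiding $G$, fix one such line. This gives a set $\mathcal H$ of $O(m^4)$ lines. For $\ell\in\mathcal H$, let $e_b(\ell)$ be the reflection of $o$ in the image of $\ell$ in block $b$. As $\eta\to0$, that image tends to the bisector of $o$ and $e_b$, so $e_b(\ell)\to e_b$.

A *test curve* has the critical points
$$o,\ (-2,-2),\ (-2,2),\ y,\ e_{b_1}(\ell_1),\ y,\ \dots,\ e_{b_K}(\ell_K),\ y,\ (2-\lambda,2),$$
where the $b_i$ are distinct, $\ell_i\in\mathcal H$ and $\lambda\in\{0,2\rho\}$. It has $2K+4\le k$ segments, and $z$ projects to its last point.

In the limit $\eta=0$, the disk with diameter $oe_b$ meets the curve only at $o$ and, if block $b$ is used, at $e_b$. The segments at these points leave at strictly obtuse angles to the direction of $e_b/2$, since $\langle(-2,-2),e_b\rangle<0$ and $\langle y-e_b,e_b\rangle>0$. So for small $\eta$, a grid point of block $b_i$ above $\ell_i$ projects to $e_{b_i}(\ell_i)$, and every other grid point projects to $o$. There are finitely many test curves, so one $\eta$ serves them all.

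*Step 4: Contradiction.* Suppose every $\mu_\sigma$ has an approximation with at most $n\le c_2P/\log P$ landmarks. The test curves use $O(P^2)$ segments in total. Apply Lemma 3.1(b) with precision $\varepsilon\rho$. Color $\sigma$ by the classes of the landmarks of its approximation, and by their weights rounded to multiples of $\varepsilon\rho/n$. There are $P^{O(n)}$ colors, so for small $c_2$ Lemma 4.1 supplies $\sigma,\sigma'$. Their approximations agree within $O(\varepsilon\rho)$ on all pairs of test curves.

Choose the $K$ blocks with the largest $Y(\chi_b)$. In each, some $(u,t)$ has $|F_{\chi_b}(u,t)|\ge Y(\chi_b)/(4m)$. Since $\Lambda(s)=\int_0^1\mathbf 1[|s|\le w]\,dw$, some strip of width at most $2$ cuts out a set $I_b\subset G$ with $|\chi_b(I_b)|\ge Y(\chi_b)/(4m)$. Here $\chi_b(I_b)$ denotes the sum over $I_b$. Keep the sign with the larger absolute total, and replace the other sets $I_b$ by the empty set. Then
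$$|I_b|\lesssim m,\qquad\Big|\sum_b\chi_b(I_b)\Big|\gtrsim K\sqrt m.$$

Each $I_b$ is the set of points above exactly one of two lines $\ell_b,\ell_b'\in\mathcal H$. Let $\gamma$ be the test curve with the lines $\ell_b$ and $\lambda=0$. Let $\gamma'$ be the one with the lines $\ell'_b$ and $\lambda=2\rho$. Then
$$\mathtt d^\pi_{\mu_\sigma}(\gamma,\gamma')=\rho+\frac1{2P}\sum_b\sigma(I_b)+o(1),$$
and likewise for $\sigma'$. The term $o(1)$ tends to zero with $\eta$, uniformly in all our choices, so we may fix $\eta$ in advance to make it at most $\varepsilon\rho$.

Both distances are at least $\rho$ because of $z$. By (5), both are $O(\rho)$, and they differ by $\gtrsim C_1\varepsilon\rho$. But the agreement of the approximations forces a difference of $O(\varepsilon\rho)$. This is a contradiction for large $C_1$. ∎

*Remark.* We may instead color $\sigma$ by the memory contents of a data structure. So any structure that answers all these distance queries within a factor $1\pm\varepsilon$ needs $\Omega(M)$ bits for $\mathtt d_Q$ and $\Omega(M^\pi)$ bits for $\mathtt d_Q^\pi$, whether or not it uses landmarks.

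*Remark.* In [13] the positive weights of an approximation need not sum to $1$. Our proofs need only that their sum is $O(1)$, and this is automatic. For $\mathtt d^\pi$, compare two one-point curves at distance $1$. For $\mathtt d$, compare $\{z\}$ with three corners of $\Omega$. No point is equidistant from these four points, so the three functions $f^2$ have a sum bounded away from zero on $\Omega$.

## 5 Comparison with Other Approaches

### 5.1 Related Techniques

The $L^2$ distance between distance functions goes back to Baddeley [2]. Landmarks have also been chosen from labeled trajectories to improve classification [16], which is a different goal from ours.

Random quadrature rules that are exact on polynomials of low degree were studied by Haber [7]. Bourgain and Lindenstrauss [3] and Matoušek [10] use such rules to approximate by zonotopes, where the rate $\varepsilon^{-4/5}$ appears in three dimensions. Theorem 2.3 adds the allocation of landmarks at scale $\rho^{2/3}$ and the dependence on $k$.

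Building a matching by reweighting follows Chazelle and Welzl [6]. Halving along it follows Matoušek, Welzl and Wernisch [11], who obtain size $\tilde O(\varepsilon^{-4/3})$ for halfplanes and disks. The squares in Lemma 3.2 are well-separated pairs in the sense of [4]. The upper bound $k/(\rho\varepsilon^2)$ is the usual relative sampling bound [9].

The finite difference in Lemma 4.1 is modeled on the proof by Chazelle, Matoušek and Sharir [5] of Alexander's discrepancy bound for halfplanes [1]. Related lower bounds in bits appear in [8, 18].

### 5.2 Grids and Random Landmarks

Let $\mu$ be Lebesgue measure on $\Omega$, the limit of the dense grids of [12]. For $n$ a perfect square and $k$ a large enough constant, consider the largest error $|\mathtt d_\nu-\mathtt d_\mu|$ over all pairs in $\Gamma_k$.

| $n$ equally weighted landmarks | error |
|---|---|
| independent uniform points | $\gtrsim n^{-1/2}$ with constant probability |
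| square grid | $\gtrsim n^{-3/4}$ |
| one uniform point in each grid cell | $\lesssim\sqrt{\log n}/n$ with high probability |

The first row is the central limit theorem, applied to one pair with $f^2$ non-constant. For the second, let $\gamma$ bound the rectangle between two consecutive rows of landmarks, and let $\gamma'$ add its long midline. Then $\mathtt d_\nu=0$, while $\mathtt d_\mu^2\asymp n^{-3/2}$. The third follows from the proof of Theorem 2.1, which does not use that $\mu$ has finite support. So choosing a random point in each cell is polynomially more accurate than either standard choice.

## 6 Conclusion and Discussion

We have determined the number of landmarks that each of the two distances needs, up to logarithmic factors in all three parameters. The projected distance always needs more in the worst case, by a factor of at least about $\sqrt k\,\varepsilon^{-1/3}$.

Several questions remain. We have not closed the logarithmic gaps or treated higher dimensions. Our lower bounds use curves that retrace themselves, so fewer landmarks may suffice for the $\tau$-separated curves of [12]. Finally, the constructions for $\mathtt d_Q$ are simple sampling procedures, but the matching for $\mathtt d_Q^\pi$ reweights $n^{O(k)}$ curves. It would be useful to find it in time polynomial in $n$ and $k$.
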